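\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{How Wide Must a Network Be for Alternating Minimization to Train It?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DANTE trains a neural network by minimizing the loss over one layer at a time. We ask how wide the network must be for this to succeed when every layer is solved to global optimality. We consider one hidden layer of ReLU or leaky ReLU neurons, Gaussian inputs in dimension $d$, and a fixed scalar teacher network that has nonzero mean and is neither convex nor concave. The answer is governed by an information exponent $s$ of the teacher. At width $d^\omega$ with $\omega>s/2$, one round reaches zero loss. If $\omega<s/2$ and $\omega\notin\{1,2,4,6,\dots\}$, the loss stays above a positive constant forever. Success is not monotone in the width: a teacher with three neurons is learned at width $d$, but not at width $d^{1.1}$ or $d^{101}$. For $s=1$ we locate a sharp threshold at an explicit multiple of $\sqrt{d/\log d}$, and the guarantee above it extends to several outputs. Exchanging the two steps of the algorithm removes the dependence on $d$.
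\end{abstract}
\end{frontmatter}

\section{Introduction}

Alternating minimization replaces a hard optimization problem by a sequence of easier ones, and it is a natural alternative to backpropagation. DANTE, due to Sinha et al.~\cite{dante}, is its most direct form for neural networks. Starting from initial weights, it minimizes the loss over the outer layer, then over the hidden layer, and repeats. Its authors argue from local quasi-convexity that each step can be solved well, and they leave the convergence of the alternation open.

We grant that premise in its strongest form and suppose that each step returns a global minimizer. \emph{How wide must the network then be to learn a teacher with a few neurons?} A few neurons might seem enough, since the hidden step searches over all features at once. However, the first outer step fits random features to the labels. It tends to give every outer weight the sign of the mean label, and exact solves never change a sign afterwards. Our contributions are as follows.
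\begin{itemize}
\item With one output, the outer weights stop changing after the first round (Theorem~\ref{t:one}).
\item We decide whether the algorithm succeeds at width $d^\omega$ for all exponents $\omega$ outside a discrete set. The critical exponent can be arbitrarily large, and widening the network can turn success into failure (Theorem~\ref{t:phase}).
\item A width independent of $d$ suffices if the hidden step goes first. It also suffices if the labels are centred and $s$ is finite (Theorem~\ref{t:centred}).
\item For teachers with a nonzero linear component we find the threshold with its constant. Above it we prove global convergence for any fixed number of outputs (Theorem~\ref{t:sharp}).
\end{itemize}
The main tool is an entrywise estimate for the least-squares coefficients of polynomially many random features (Lemma~\ref{l:entry}).

\section{Related Work}

Several alternating methods introduce auxiliary variables for the activations \cite{taylor,chor}. Convergence to critical points \cite{zeng} and, under further assumptions, to global minima \cite{akiyama} is known for schemes of this kind. Jagatap and Hegde \cite{jag} alternate between weights and activation patterns, and Shin \cite{shin} analyses layer-wise training of linear networks. We know of no width threshold for alternation over the weights of a nonlinear network. We do not use the hidden-layer results of \cite[Theorems 4 and 5]{dante}, whose parameter $\kappa$ is negative for small $\epsilon$. The hidden step is simply an oracle here.

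ReLU networks with Gaussian inputs can have spurious local minima \cite{safran}, even under arbitrary overparameterization \cite{zimm}. Those results establish that bad points exist. We show that an algorithm reaches bad points with high probability, and that retraining either layer globally does not remove them. Theorem~\ref{t:one} uses the homogeneity that also underlies balancedness and sign preservation in gradient flow \cite{du,bours}.

The closest technical work is that of Ghorbani et al.~\cite{gmmm}, who compute the risk of random-feature and kernel regression at polynomial scales. We borrow their splitting of the kernel into a low-degree part and an almost scalar part. Risk estimates do not determine the sign of every coefficient, which is what we need. For a constant target the coefficients are proportional to kernel quadrature weights, whose positivity is studied in \cite{karv}. Our exponent $s$ is a variant of the information exponent of Ben Arous et al.~\cite{bgj}. The scale $d^{s/2}$ also occurs in correlational query lower bounds \cite{damian}, where it measures samples and not width.

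\section{Exact Alternations for Training Neural Networks}

\subsection{Problem Formulation}

Fix $0\le a<b$. Let $\phi$ be the generalized ReLU, with slope $a$ on the negative axis and slope $b$ on the positive axis. Thus
\[
\phi(z)=\alpha z+\beta|z|,\qquad \alpha=\tfrac{a+b}2,\quad \beta=\tfrac{b-a}2 .
\]
A network of width $k$ with $p$ linear outputs is
\[
f(x)=\sum_{j=1}^k u_j\,\phi(\ip{w_j}{x}+c_j),\qquad u_j\in\R^p,\ w_j\in\R^d,\ c_j\in\R .
\]
As in \cite{dante}, there is no output bias. The hidden biases are optional: every theorem also holds if they are fixed at zero in both student and teacher, as they are in \cite{dante}. We take $p=1$ until Section~\ref{s:multi}.

The labels come from a \emph{teacher} $y$, a network of the same form with $r$ neurons that depends only on the first $q$ coordinates. The loss is $err=\E\|f(x)-y(x)\|^2$ with $x\sim N(0,I_d)$. The teacher is fixed, $d\to\infty$, and $k=k(d)$ is at most polynomial in $d$. We write w.h.p.\ for ``with probability tending to one over the initialization''. Algorithm~\ref{alg} is \cite[Algorithm 2]{dante} with exact steps. Positive rescaling of the initial $w_j$ does not affect our results, so Gaussian initialization is covered too.

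\begin{algorithm}[h]
\caption{Exact DANTE}\label{alg}
\begin{algorithmic}
\STATE Draw $w_1,\dots,w_k$ independently and uniformly from $S^{d-1}$, and set $c_j=0$.
\FOR{$t=1,2,\dots$}
\STATE \emph{Outer step:} minimize $err$ over $(u_j)_{j\le k}$.
\STATE \emph{Hidden step:} minimize $err$ over $(w_j,c_j)_{j\le k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two conventions complete the definition.
\begin{enumerate}
\item[(C1)] An outer step leaves $u$ unchanged if $u$ is already a minimizer. A convergent warm-started gradient solver, stochastic or normalized, has this property. Its iterates stay in $u$ plus the span of the feature vectors, and that affine space contains only one minimizer.
\item[(C2)] If the infimum in a hidden step is not attained, the step takes any near-minimizer and optimizes over nonnegative rescalings of its neurons. This is a nonnegative least-squares problem, so it has a solution.
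\end{enumerate}
We say that the algorithm \emph{learns} if $err=0$ after the first round. It \emph{stalls} if $err\ge\Delta$ after every round, where $\Delta>0$ depends only on the teacher.

\subsection{Background and Preliminaries}

For $Z\sim N(0,1)$ put
\[
\mu=\E\phi(Z)=\beta\sqrt{2/\pi},\qquad \tau=\operatorname{Var}\phi(Z),\qquad m=\E y(x).
\]
Write $\phi=\sum_n\phi_nh_n$ in the orthonormal Hermite polynomials. By \eqref{e:kernel} below, $\phi_n\ne0$ exactly when $n\in\mathcal N=\{0,1,2,4,6,\dots\}$. These are the degrees that the initial features can detect.

\begin{defn}[\textbf{\textit{Exponent of the teacher}}]
The exponent $s$ is the least $n\in\mathcal N\setminus\{0\}$ for which $y$ has a nonzero Hermite component of degree $n$. If there is none, $s=\infty$ and $d^{-s/2}$ means $0$.
\end{defn}

\subsection{The First Round Fixes the Outer Layer}

\begin{theorem}\label{t:one}
Let $u_1,\dots,u_k$ be the outer weights that enter the first hidden step.
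\begin{enumerate}
\item[(i)] If all are nonzero, no later step changes them.
\item[(ii)] If at least $r$ are positive and at least $r$ are negative, the algorithm learns.
\item[(iii)] If all are positive or all are negative, and $y$ is neither convex nor concave, the algorithm stalls.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Rescaling a hidden neuron has the same effect as rescaling its outer weight. The hidden step therefore solves the next outer step too. See Section~\ref{s:p1}.
\end{proof}

Part (ii) holds for every input distribution. If the hidden step goes first and the initial $u_j$ have independent uniform signs, the algorithm therefore learns with probability at least
\begin{equation}\label{e:swap}
1-2\Pr[\mathrm{Bin}(k,\tfrac12)<r]
\end{equation}
in every dimension. The order used in Algorithm~\ref{alg} behaves differently.

\subsection{The Required Width}

\begin{theorem}\label{t:phase}
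Let $y$ be neither convex nor concave, let $m\ne0$, and suppose that $\log k/\log d\to\omega\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $\omega>s/2$, the algorithm learns w.h.p.
\item[(ii)] If $\omega<s/2$ and $\omega\notin\{1,2,4,6,\dots\}$, then w.h.p.\ every $u_j$ has the sign of $m$ and the algorithm stalls.
\item[(iii)] If $4\le s\le\infty$ and $k/d$ stays between two positive constants, the algorithm learns w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The mean contributes about $m/(\mu k)$ to each coefficient, and the rest of the teacher contributes about $d^{-s/2}$. There is a third contribution, because the random features must cancel one another's fluctuations. It is negligible when $k$ is far from every $d^n$ with $n\in\mathcal N\setminus\{0\}$, but it produces both signs when $k\asymp d$. See Sections~\ref{s:entry}--\ref{s:p2}.
\end{proof}

\begin{theorem}\label{t:centred}
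If $m=0$, $s<\infty$ and $k\to\infty$, however slowly, the algorithm learns w.h.p.
\end{theorem}
\begin{proof}
See Section~\ref{s:both}.
\end{proof}

\subsection{A Sharp Threshold and the Extension to Multiple Outputs}\label{s:multi}

Now let $p\ge1$ be fixed, so that $m\in\R^p$, and put $L=\E[y(x)x^\top]$. For $p=1$, the rank condition below says that $s=1$.

\begin{theorem}\label{t:sharp}
Suppose that $m\neq0$ and that $L$ has rank $p$. Fix $0<\epsilon<1$ and put
\[
k_*=\frac{\tau}{\alpha\mu}\sqrt{m^\top(LL^\top)^{-1}m}\;\sqrt{\frac d{\log d}} .
\]
\begin{enumerate}
\item[(i)] If $k\ge(1+\epsilon)k_*$, the algorithm learns w.h.p.
\item[(ii)] If $k\le(1-\epsilon)k_*$, $p=1$, and $y$ is neither convex nor concave, the algorithm stalls w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Up to positive factors, the $u_j$ form a shifted, nearly Gaussian cloud. It begins to surround the origin at $k=k_*$. See Section~\ref{s:p4}.
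\end{proof}

\section{Examples}

In this section $\phi$ is the standard ReLU. None of the teachers below is convex or concave.

\medskip\noindent\textbf{Without biases.}
For $y=2\phi(x_1)-\phi(x_2)$ we have $m=\mu$ and $\|L\|=\sqrt5/2$. The threshold is
\[
k_*=\frac{2(1-1/\pi)}{\sqrt5}\sqrt{d/\log d}.
\]
For $y=2|x_1|-|x_2|$ we have $s=2$, so the critical width exponent is $1$. No larger $s$ occurs without biases when $m\ne0$. Indeed, Gaussian integration by parts and homogeneity give $\E[y\sum_{i\le q}(x_i^2-1)]=\E\ip{x}{\nabla y}=m$.

\medskip\noindent\textbf{Every even exponent.}
With biases, every continuous piecewise linear function of $x_1$ with finitely many pieces is a teacher. These functions form a dense subspace of Gaussian $L^2(\R)$, so finitely many Hermite coefficients can be prescribed freely. Hence every even $s\ge4$ occurs with $m=1$. Such a teacher is not affine and has second Hermite coefficient zero, so its slope jumps take both signs.

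\medskip\noindent\textbf{Three neurons.}
Let $\gamma=\Pr[|Z|\le1]$ and
\[
y=\gamma\,\phi(-x_1-1)+(1-\gamma)\,\phi(x_1+1)-\phi(x_1-1).
\]
Then $y-(1-\gamma)=\max(-1,\min(1,x_1))-\gamma x_1$ is odd and has mean slope zero. Thus $m=1-\gamma$ and $s=\infty$. W.h.p.\ the algorithm stalls at width $\lfloor d^{0.9}\rfloor$, learns at width $d$, and stalls again at widths $\lfloor d^{1.1}\rfloor$, $d^3$ and $d^{101}$. With the steps exchanged, \eqref{e:swap} shows that width $20$ succeeds with probability above $0.999$ in every dimension.

\section{Proofs}

Constants $c,C>0$ do not depend on $d$. Matrix norms are operator norms, and norms of functions are $L^2$ norms unless marked otherwise.

\subsection{Proof of Theorem \ref{t:one}}\label{s:p1}

Part (ii) is the case $p=1$ of the following lemma.

\begin{lemma}\label{l:half}
Suppose that for every $\xi\ne0$ in $\R^p$, at least $pr$ indices satisfy $\ip{\xi}{u_j}>0$. Then the hidden step attains $err=0$.
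\end{lemma}
\begin{proof}
After at most $p(r-1)$ of the $u_j$ are deleted, the rest still meet every open half-space through the origin. They therefore generate $\R^p$ as a cone. Treat the teacher neurons $(u_i^*,w_i^*,c_i^*)$ in turn. By Carath\'eodory's theorem, $u_i^*=\sum_jt_ju_j$ with $t_j\ge0$, using at most $p$ indices not used before. For these indices set $(w_j,c_j)=t_j(w_i^*,c_i^*)$. Set all remaining neurons to zero. Then $f=y$ by homogeneity.
\end{proof}

For (i), consider the state after a hidden step. Multiplying $(w_j,c_j)$ by $t>0$ multiplies the $j$th feature by $t$, and $t=1$ is optimal. Differentiating in $t$ gives
\[
u_j\,\E\big[(f-y)\,\phi(\ip{w_j}{x}+c_j)\big]=0 .
\]
Since every $u_j\neq0$, the gradient of $err$ in $u$ vanishes. The loss is convex in $u$, so $u$ is a minimizer and (C1) leaves it unchanged. The argument repeats in every round.

For (iii), $f$ is convex or concave in every round, by (i). Its conditional expectation given $x_1,\dots,x_q$ has the same property and is no farther from $y$. So $err\ge\Delta$, the squared distance from $y$ to the convex or concave functions on $\R^q$. If $\Delta=0$, some sequence of convex functions would converge almost everywhere to $y$ or to $-y$. The midpoint inequality would pass to the limit for almost every pair of points, and then for all pairs by continuity. This contradicts the hypothesis. \qed

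\subsection{The First Outer Step}

Until Section~\ref{s:p4} we have $p=1$. From now on, $w_j$ denotes the initial weights and $u$ the result of the first outer step. For unit vectors with $\ip{w}{w'}=t$, the kernel $K(t)=\E[\phi(\ip wx)\phi(\ip{w'}x)]$ is
\begin{equation}\label{e:kernel}
K(t)=\alpha^2t+\mu^2\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_n\phi_n^2t^n .
\end{equation}
Since $K''(t)=\mu^2/\sqrt{1-t^2}$, its nonzero coefficients have exactly the degrees in $\mathcal N$.

Put $g(w)=\E[(y-m)\phi(\ip wx)]$, $\mathbf g=(g(w_j))_j$ and $\mathbf K=(K(\ip{w_i}{w_j}))_{ij}$. The normal equations are
\begin{equation}\label{e:normal}
\mathbf Ku=m\mu\one+\mathbf g .
\end{equation}
Let $\bar w$ consist of the first $q$ coordinates of $w$. For unit $w$ we have $\E[y\,h_n(\ip wx)]=P_n(\bar w)$, where $P_n$ is the homogeneous polynomial given by the $n$th Hermite coefficient tensor of $y$. It does not depend on $d$, and $|P_n(\bar w)|\le\|y\|\|\bar w\|^n$. Hence $g=0$ if $s=\infty$, and otherwise
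\begin{equation}\label{e:g}
g(w)=\phi_sP_s(\bar w)+O(\|\bar w\|^{s+1}).
\end{equation}
In all cases $g(w)=\alpha Lw+O(\|\bar w\|^2)$.

We use the following standard facts, with $w$ uniform on $S^{d-1}$.
\begin{enumerate}
\item[(F1)] For unit $v$ and $t\ge0$, $\Pr[\sqrt d\ip vw>t]\le e^{-t^2/2}$. The moments of $\sqrt d\,\bar w$ converge to those of $N(0,I_q)$.
\item[(F2)] (See \cite{gmmm}.) Let $Y_n(w)\in\R^{B_n}$ list an orthonormal basis of spherical harmonics of degree $n$. Then $\ip{Y_n(w)}{Y_n(w')}=B_nQ_n(\ip w{w'})$, where $Q_n$ is the Gegenbauer polynomial with $Q_n(1)=1$. The dimension $B_n$ increases with $n$. For fixed $n$, $B_n\sim d^n/n!$, and $\sqrt{B_n}\,Q_n(t/\sqrt d)\to h_n(t)$ coefficientwise.
\item[(F3)] (\cite{beckner}.) A polynomial $P$ of degree at most $n$ satisfies $\|P(w)\|_\nu\le C_{n,\nu}\|P(w)\|_2$ for $2\le\nu<\infty$.
\item[(F4)] Let $X_1,\dots,X_k\in\R^B$ be independent, with $\E X_jX_j^\top=I$ and $\|X_j\|^2=B$. For $0<t<1$, the matrix Chernoff bound \cite{tropp} gives
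\[
\Pr\Big[\big\|\tfrac1k\textstyle\sum_jX_jX_j^\top-I\big\|>t\Big]\le2Be^{-t^2k/(3B)}.
\]
\item[(F5)] (\cite[Theorem 5.62]{versh}.) For the same vectors with $k\le B$, put $\Gamma=B^{-1}\E\max_i\sum_{j\ne i}\ip{X_i}{X_j}^2$. Then
\[
\E\big\|B^{-1}(\ip{X_i}{X_j})_{ij}-I\big\|\le C\sqrt{\Gamma\log k/B}.
\]
\end{enumerate}

The kernel is continuous and positive semidefinite, so $K=\sum_n\lambda_nQ_n$ with $\lambda_n\ge0$ and $\sum_n\lambda_n=K(1)$. Only $n\in\mathcal N$ occur, because $K(t)-\alpha^2t$ is even. Inserting \eqref{e:kernel} into $\lambda_n=B_n\E[KQ_n]$ and using (F1) and (F2) gives $\lambda_n\to\phi_n^2$ for fixed $n$.

Every entrywise power of a Gram matrix is positive semidefinite. For a large fixed even $n$, (F1) shows that the off-diagonal row sums of $(\ip{w_i}{w_j}^n)_{ij}$ are at most $1/2$ w.h.p. By \eqref{e:kernel},
\begin{equation}\label{e:pd}
\mathbf K\succeq cI\quad\text{w.h.p.}
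\end{equation}
In particular, \eqref{e:normal} has a unique solution w.h.p.

\subsection{An Entrywise Estimate}\label{s:entry}

Let $\log k/\log d\to\omega$. Call $n\in\mathcal N$ \emph{low} if $n\le\omega$, and \emph{high} otherwise. Let $Y(w)\in\R^B$ collect the low harmonics, with the constant $1$ in coordinate $e_0$. Let $\Lambda$ be the corresponding diagonal matrix with entries $\lambda_n/B_n$, and put $H=\sum_{n\text{ high}}\lambda_nQ_n$. Then
\[
K(\ip w{w'})=Y(w)^\top\Lambda Y(w')+H(\ip w{w'}),\qquad \mathbf K=\mathbf Y\Lambda\mathbf Y^\top+\mathbf H,
\]
where $\mathbf Y$ has rows $Y(w_j)^\top$. The number $\tau_d=H(1)$ has a positive limit, which is $\tau$ if $\omega<1$.

Choose $\delta\in(0,1/4]$ so that, for large $d$, every high $n$ has $B_n\ge kd^{4\delta}$. If $\omega\notin\mathcal N$, require also that $B\le kd^{-4\delta}$. Fix an integer $D>2\omega+2$, so that $kd^{-(D+1)/2}\le1/d$ for large $d$.

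We write $X=O_*(\eta)$ if $\|X\|_\nu\le C_\nu\eta$ for every finite $\nu$. For each fixed $\epsilon>0$, the maximum of polynomially many such variables has $L^2$ norm $o(d^\epsilon\eta)$, provided that the constants are uniform. This follows by taking $\nu$ large.

\begin{lemma}\label{l:mat}
W.h.p.\ $\|\mathbf H-\tau_dI\|\le d^{-\delta}$. If $\omega\notin\mathcal N\setminus\{0\}$, then w.h.p.\ we also have, for every $j$,
\[
\Big\|\sum_{l\ne j}Y(w_l)Y(w_l)^\top-(k-1)I\Big\|\le kd^{-\delta}.
\]
\end{lemma}
\begin{proof}
Fix a high $n\le D$ and let $\mathbf Q_n=(Q_n(\ip{w_i}{w_j}))_{ij}$. By (F2) and (F3), its off-diagonal entries are $O_*(B_n^{-1/2})$. Thus (F5) applies to $X_j=Y_n(w_j)$ with $\Gamma\le kd^{o(1)}$, and gives $\E\|\mathbf Q_n-I\|\le d^{-2\delta+o(1)}$.

The function $\sum_{n>D}\lambda_nQ_n$ is the error of the best $L^2$ approximation to $K$ of degree $D$. Comparison with the Taylor polynomial bounds its norm by $Cd^{-(D+1)/2}$. The off-diagonal part of its matrix therefore has expected Frobenius norm at most $C/d$. Markov's inequality proves the first claim.

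If $\omega=0$, then $Y=1$ and the second claim is trivial. Otherwise apply (F4) with $t=d^{-\delta}/2$. Deleting one term $Y(w_j)Y(w_j)^\top-I$ changes the sum by at most $B\le kd^{-4\delta}$ in norm.
\end{proof}

\begin{lemma}\label{l:entry}
Suppose that $\omega\notin\{1,2,4,6,\dots\}$, fix $\epsilon>0$, and put
\[
\theta=\frac{\mu\tau_d}{\tau_d+(k-1)\lambda_0}\asymp\frac1k .
\]
W.h.p.\ we have $u_j=\rho_j/D_j$, where the numbers $D_j>0$ do not depend on the teacher, and
\begin{equation}\label{e:entry1}
\max_j|\rho_j-m\theta|\le d^{\epsilon}\big(d^{-\delta}/k+d^{-s/2}\big).
\end{equation}
If $0<\omega<1$, then w.h.p.\ also
\begin{equation}\label{e:entry2}
\max_j|\rho_j-m\theta-\alpha Lw_j|\le d^{\epsilon-\delta}\big(1/k+d^{-1/2}\big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: leave one neuron out.}
Fix $j$. In this proof, bold matrices and vectors are formed from the indices $l\ne j$ only, so they are independent of $w_j$. For $z\in\R^{k-1}$ define the kernel interpolant
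\[
I[z](w)=\sum_{l\ne j}v_lK(\ip w{w_l}),\qquad v=\mathbf K^{-1}z .
\]
Block elimination in \eqref{e:normal} gives $u_j=\rho_j/D_j$. Here $D_j$ is a Schur complement of the full kernel matrix, positive by \eqref{e:pd}, and
\begin{equation}\label{e:loo}
\rho_j=m\mu\big(1-I[\one](w_j)\big)+g(w_j)-I[\mathbf g](w_j).
\end{equation}
Let $E_j$ be the event that $\|\mathbf H-\tau_dI\|\le d^{-\delta}$ and $\|\mathbf Y^\top\mathbf Y-(k-1)I\|\le kd^{-\delta}$. It is independent of $w_j$. By Lemma~\ref{l:mat}, all the $E_j$ hold simultaneously w.h.p. Every estimate below is made on $E_j$.

\emph{Step 2: split the interpolant.}
Put $M=\Lambda^{-1}+\mathbf Y^\top\mathbf H^{-1}\mathbf Y$. Since $M\Lambda\mathbf Y^\top=\mathbf Y^\top\mathbf H^{-1}\mathbf K$,
\begin{equation}\label{e:split}
I[z](w)=\ip{Y(w)}{M^{-1}\mathbf Y^\top\mathbf H^{-1}z}+R_v(w),
\end{equation}
where $R_v(w)=\sum_{l\ne j}v_lH(\ip w{w_l})$. The diagonal matrix $M_0=\Lambda^{-1}+(k-1)\tau_d^{-1}I$ satisfies $M_0\succeq ckI$ and $\|M-M_0\|\le Ckd^{-\delta}$. Consequently
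\begin{equation}\label{e:M}
\|M^{-1}\|\le C/k,\qquad \|M^{-1}-M_0^{-1}\|\le Cd^{-\delta}/k .
\end{equation}

\emph{Step 3: bound the high part.}
Condition on the $w_l$ with $l\ne j$. Orthogonality of the harmonics gives
\[
\|R_v\|_2^2=\sum_{n\text{ high}}\frac{\lambda_n^2}{B_n}v^\top\mathbf Q_nv
\le\frac{K(1)}{kd^{4\delta}}\,v^\top\mathbf Hv\le\frac{C\|v\|^2}{kd^{4\delta}} .
\]
By \eqref{e:kernel}, $H(t)$ differs from a polynomial of degree at most $D$ by at most $K(1)|t|^{D+1}$. Thus $R_v$ is a polynomial of degree at most $D$ plus a remainder of size
\[
O_*\big(\|v\|_1d^{-(D+1)/2}\big)=O_*\big(\|v\|/(d\sqrt k)\big).
\]
The triangle inequality bounds the $L^2$ norm of the polynomial, and (F3) then bounds its higher norms. We obtain
\begin{equation}\label{e:high}
R_v(w_j)=O_*\big(d^{-\delta}\|v\|/\sqrt k\big).
\end{equation}

\emph{Step 4: the constant.}
Take $z=\one=\mathbf Ye_0$. The identity in Step 2 gives $v=\lambda_0^{-1}\mathbf H^{-1}\mathbf YM^{-1}e_0$, so $\|v\|\le C/\sqrt k$. The low coefficient vector in \eqref{e:split} is $e_0-\lambda_0^{-1}M^{-1}e_0$. By \eqref{e:M}, (F3) and \eqref{e:high},
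\[
1-I[\one](w_j)=\lambda_0^{-1}\ip{Y(w_j)}{M^{-1}e_0}-R_v(w_j)=\theta/\mu+O_*(d^{-\delta}/k).
\]

\emph{Step 5: the rest of the teacher.}
Take $z=\mathbf g$. Then $\|v\|\le C\|\mathbf g\|$, and the low coefficient vector has norm at most $C\|\mathbf g\|/\sqrt k$. By \eqref{e:g}, both $g(w_j)$ and $\|\mathbf g\|/\sqrt k$ are $O_*(d^{-s/2})$. Apply (F3) and \eqref{e:high} conditionally, and then average. This gives $g(w_j)-I[\mathbf g](w_j)=O_*(d^{-s/2})$. Substituting into \eqref{e:loo} and maximizing over $j$ proves \eqref{e:entry1}.

If $0<\omega<1$, then $Y=1$, and the low part of $I[\mathbf g]$ has absolute value at most
\[
\frac Ck\Big(\Big|\sum_{l\ne j}g(w_l)\Big|+d^{-\delta}\sqrt k\,\|\mathbf g\|\Big).
\]
The $g(w_l)$ are independent, have mean $O(1/d)$, and are $O_*(d^{-1/2})$. Their sum is therefore $O_*(k/d+\sqrt{k/d})$. Since $k\ge d^{4\delta}$, this and \eqref{e:high} give $I[\mathbf g](w_j)=O_*(d^{-1/2-\delta})$. Finally $g(w_j)=\alpha Lw_j+O_*(1/d)$, and \eqref{e:entry2} follows.
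\end{proof}

\subsection{Proof of Theorem \ref{t:phase}(i) and Theorem \ref{t:centred}}\label{s:both}

Fix an integer $N$. We show that w.h.p.\ $u$ has at least $N$ entries of each sign. Taking $N=r$ then proves both statements.

For $v\in\R^k$ put $f_v=\sum_jv_j\phi(\ip{w_j}{\cdot})$. The function $y_0=(m\mu/\lambda_0)\E_w\phi(\ip w\cdot)$ has inner product $m\mu$ with every initial feature, and $\|y_0\|\le C|m|$. Hence $u$ minimizes
\[
J(v)=\|f_v-y_0\|^2-2\ip v{\mathbf g}.
\]

\emph{Step 1: a lower bound.}
Suppose that $u$ has fewer than $N$ entries of one sign. By \eqref{e:pd} and $\E f_u=\mu\sum_ju_j$,
\[
\|u\|_1\le\Big|\sum_ju_j\Big|+2\sqrt N\|u\|\le C\|f_u\|\le C\big(|m|+\|f_u-y_0\|\big).
\]
Put $G=\|\mathbf g\|_\infty$. Using $|\ip u{\mathbf g}|\le G\|u\|_1$ and completing the square, we get
\begin{equation}\label{e:lower}
J(u)\ge-C|m|G-CG^2 .
\end{equation}
By \eqref{e:g} and (F1), $G=O_P((\log k/d)^{s/2})$.

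\emph{Step 2: a competitor.}
Choose a unit vector $e\in\R^q$ with $P_s(e)\ne0$, and let $\psi(w)=\pm\sqrt{B_s}\,Q_s(\ip e{\bar w})$. This is a harmonic of degree $s$ and norm one. By \eqref{e:g}, (F1), (F2) and Gaussian integration by parts,
\[
d^{s/2}\,\E[\psi(w)g(w)]\to\pm\phi_s\sqrt{s!}\,P_s(e).
\]
Choose the sign that makes the limit positive. For $t>0$ put
\[
v_j=\frac1k\Big(\frac{m\mu}{\lambda_0}+t\psi(w_j)\Big).
\]
Then $f_v$ is an average of $k$ independent random functions. Their common mean differs from $y_0$ by a function of squared norm $t^2\lambda_s/B_s$. Therefore
\[
\E\|f_v-y_0\|^2\le C\big(t^2d^{-s}+(m^2+t^2)/k\big).
\]
Also $\E[\psi^2g^2]\le Cd^{-s}$. Since $k\to\infty$, Chebyshev's inequality gives $k^{-1}\sum_j\psi(w_j)g(w_j)\ge cd^{-s/2}$ w.h.p. It follows that
\begin{equation}\label{e:upper}
J(v)\le-ctd^{-s/2}+O_P\big(|m|d^{-s/2}+t^2d^{-s}+(m^2+t^2)/k\big).
\end{equation}

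\emph{Step 3: comparison.}
If $\omega>s/2$, take $t=(\log k)^s$. If $m=0$, take $t=(\log k)^{2s}d^{-s/2}$. In each case both the error term in \eqref{e:upper} and the right side of \eqref{e:lower} are $o_P(td^{-s/2})$. So w.h.p.\ the supposition in Step 1 implies $J(v)<J(u)$, which is impossible. \qed

\subsection{Proof of Theorem \ref{t:phase}(ii) and (iii)}\label{s:p2}

For (ii), apply \eqref{e:entry1} with $\epsilon<\min(\delta,s/2-\omega)$. It gives $\rho_j=m\theta+o(1/k)$ uniformly in $j$. Thus every $u_j$ has the sign of $m$, and Theorem~\ref{t:one}(iii) applies.

For (iii), the low degrees are $0$ and $1$, and $Q_1(t)=t$. Realize the $w_j$ as the normalized rows of a $k\times d$ standard Gaussian matrix $A$. W.h.p.\ $\|A\|\le C\sqrt d$, and all row norms are $(1+o(1))\sqrt d$. The first claim of Lemma~\ref{l:mat} therefore gives
\[
\mathbf K=\lambda_0\one\one^\top+R,\qquad \|R-S\|=o_P(1),\qquad S=\tau_dI+\lambda_1AA^\top/d .
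\]
The eigenvalues of $R$ and $S$ lie in $[c,C]$ w.h.p. We have
\[
\mathbf K^{-1}\one=\frac{R^{-1}\one}{1+\lambda_0\one^\top R^{-1}\one},\qquad \|\mathbf K^{-1}\mathbf g\|=O_P(\sqrt k\,d^{-2}),
\]
where the second bound uses $s\ge4$. The denominator is of order $k$. Hence $u$ is a nonzero multiple of $z+z'$, where $z=S^{-1}\one$ and $\|z'\|=o_P(\sqrt k)$.

Let $\Pi$ be the projection onto $\one^\perp$, and write $z=z_0\one+\Pi z$. Then $z_0=\one^\top S^{-1}\one/k$ lies between two positive constants. Applying $\Pi$ to $Sz=\one$ gives
\[
-\Pi S\Pi z=z_0\,\Pi S\one=\frac{z_0\lambda_1}d(\Pi A)(A^\top\one).
\]
The Gaussian factors $\Pi A$ and $A^\top\one$ are independent, so their product has norm $(1+o_P(1))k\sqrt d$. Thus $\|\Pi z\|\ge c\sqrt k$ w.h.p.

The law of $z$ is invariant under rotations that fix $\one$. The direction of $\Pi z$ is therefore uniform in $\one^\perp$, and the empirical distribution of the entries of $\sqrt k\,\Pi z/\|\Pi z\|$ tends to $N(0,1)$ in probability. It follows that w.h.p.\ at least $ck$ entries of $z$ exceed $1$, and at least $ck$ are below $-1$. Adding $z'$ changes the sign of at most $\|z'\|^2=o_P(k)$ of them. Theorem~\ref{t:one}(ii) completes the proof. \qed

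\subsection{Proof of Theorem \ref{t:sharp}}\label{s:p4}

By passing to subsequences, we may assume that $\log k/\log d\to\omega$. The case $\omega<1/2$ arises only in part (ii), where it follows from Theorem~\ref{t:phase}(ii).

\emph{The case $\omega>1/2$.}
For a unit vector $\xi\in\R^p$, the numbers $\ip\xi{u_j}$ are the least-squares coefficients of the scalar teacher $\ip\xi y$. Repeat Section~\ref{s:both} for this teacher, with $N=pr$, $t=\log k$ and $\psi(w)=\sqrt d\,\xi^\top Lw$. The norm of $\psi$ is bounded, and the rank condition gives
\[
\E[\psi g]=\alpha\|L^\top\xi\|^2d^{-1/2}+O(1/d)\ge cd^{-1/2}
\]
uniformly in $\xi$. The mean, $g$, $y_0$, $\psi$ and $v$ are all linear in $\xi$. Each random quantity estimated in Step 2 is thus a quadratic form in $\xi$, and bounding its $p^2$ coefficients makes the estimate uniform. The bound on $G$ is uniform by linearity. So the hypothesis of Lemma~\ref{l:half} holds w.h.p.

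\emph{The case $\omega=1/2$.}
Apply \eqref{e:entry2} to each output coordinate, with $\delta/2$ in place of $\epsilon$. The factors $D_j$ are common to all coordinates, and $\theta\sim\tau/(\mu k)$. With $\Sigma=LL^\top$ we obtain, w.h.p.\ and uniformly in $j$,
\[
\frac{\sqrt d}\alpha\,\Sigma^{-1/2}D_ju_j=T+\zeta_j+o(1),\qquad \zeta_j=\sqrt d\,\Sigma^{-1/2}Lw_j .
\]
Here $T$ is deterministic and $\|T\|=(1+o(1))(k_*/k)\sqrt{\log d}$. The rows of $\Sigma^{-1/2}L$ are orthonormal. Hence the $\zeta_j$ are independent with density proportional to $(1-\|\zeta\|^2/d)^{(d-p-2)/2}$. On $\|\zeta\|=O(\sqrt{\log d})$, this density is $1+o(1)$ times the standard Gaussian density.

Suppose that $k\ge(1+\epsilon)k_*$. Consider the $2p$ balls of radius $1/(2\sqrt p)$ centred at $-T\pm e_i$, where $e_1,\dots,e_p$ is the standard basis. Each has probability at least $d^{-1/(2(1+\epsilon)^2)-o(1)}$. Since $k=d^{1/2+o(1)}$, each ball contains at least $pr$ of the $\zeta_j$ w.h.p. Every unit vector has inner product at least $1/\sqrt p$ with one of the $\pm e_i$. Thus every open half-space through the origin contains at least $pr$ of the transformed vectors, and the same holds for the $u_j$. Lemma~\ref{l:half} proves (i).

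Suppose that $k\le(1-\epsilon)k_*$ and $p=1$. Then $k\le C\sqrt{d/\log d}$, and (F1) gives
\[
\Pr\big[\max_j|\zeta_j|>\sqrt{\log d}\,\big]\le2kd^{-1/2}\to0 .
\]
Since $|T|\ge(1+o(1))\sqrt{\log d}/(1-\epsilon)$, all the $u_j$ have the sign of $T$ w.h.p. Theorem~\ref{t:one}(iii) proves (ii). \qed

\section{Conclusion and Future Work}

Solving every layer globally does not ensure that alternating minimization trains a network. In the scalar setting studied here, success depends on the signs produced by the first outer step. For uncentred labels both signs appear above width $d^{s/2}$, while below it they can appear only at exceptional exponents. Running the hidden step first avoids the problem on every input distribution.

\subsection*{Future Work and Extensions}
We have not resolved the window $\omega=s/2$ for $s\ge2$. Among the exceptional exponents below $s/2$ we have treated only $k\asymp d$, and we expect success at $k\asymp d^2,d^4,\dots$ as well. With several outputs the outer weights can rotate, so later rounds might succeed below $k_*$. Finally, our failure results concern the population loss, a linear output without bias, and warm-started steps run to completion. The experiments in \cite{dante} stop each step after a few epochs, which allows signs to change. It would be useful to know how inexact the steps must be to escape.

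\end{document}
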